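\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\DD}{\mathbb D}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\1}{\mathbf 1}
\newcommand{\ox}{\otimes}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
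\DeclareMathOperator{\tr}{tr}

\title{Time reversal and data processing under positive maps\\ for additive divergences in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many quantum divergences are monotone not only under quantum channels but under all positive trace-preserving maps. Such a divergence cannot detect time reversal, that is, transposition of both states. Here we prove a converse for additive divergences of invertible density matrices in finite dimensions. A quantum R\'enyi divergence that obeys the usual direct-sum rule, or has order one, is monotone under all positive trace-preserving maps if and only if it is invariant under time reversal. A general real-valued additive divergence has this monotonicity if and only if it is invariant under time reversal of a direct summand. We also show that the action of a positive trace-preserving map on such a pair of states can be reproduced exactly on many copies, at any rate below one, by channels and classically controlled time reversals of uncorrelated subsystems. The proofs rely on Roy's recent classification of additive R\'enyi divergences and on Fritz's comparison theorem. The two new ingredients are a Riesz--Thorin inequality for all tensor-multiplicative matrix means and a rigidity theorem for the matrix under the trace of a R\'enyi divergence.
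\end{abstract}

\tableofcontents

\section{Introduction}

A binary statistical experiment, or \emph{dichotomy}, is a pair $E=(\rho,\sigma)$ of density matrices, one for each hypothesis. Throughout this paper, \emph{Hilbert spaces are finite-dimensional and both states are invertible}. For a positive trace-preserving map $T$ we write $T(E)=(T(\rho),T(\sigma))$, regarded as a dichotomy on the support of $T(\1)$. Tensor products and direct sums of pairs are taken componentwise.

By an \emph{additive divergence} we mean a real-valued function $\DD$ on the dichotomies of all dimensions with two properties:
\begin{enumerate}
\item Data processing: $\DD(T(E))\le\DD(E)$ for every quantum channel $T$.
\item Additivity: $\DD(E\ox F)=\DD(E)+\DD(F)$.
\end{enumerate}
It is a \emph{quantum R\'enyi divergence of order $\alpha\in(0,\infty)$} if it equals the classical R\'enyi divergence $D_\alpha$ on commuting states. For $\alpha\ne1$, put $Q=e^{(\alpha-1)\DD}$ and extend it to all pairs of positive definite matrices by $Q(a\rho,b\sigma)=a^\alpha b^{1-\alpha}Q(\rho,\sigma)$. The \emph{direct-sum rule}
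\begin{equation}\label{eq:sumrule}
Q(E\oplus F)=Q(E)+Q(F)
\end{equation}
is the quantum form of R\'enyi's mean value axiom \cite[Ch.~4]{tomamichel}.

We say that $\DD$ satisfies the \emph{positive data-processing inequality} (p-DPI) if property 1 holds for all positive trace-preserving maps. This has been established one family at a time. M\"uller-Hermes and Reeb \cite{MHR}, building on Beigi \cite{beigi}, proved it for the quantum relative entropy and for the sandwiched R\'enyi divergences with $\alpha>1$. Jen\v cov\'a \cite{jencova} treated sandwiched orders below one. Kato \cite{kato} and Hiai and Jen\v cov\'a \cite{HJ} treated the $\alpha$-$z$ divergences.

There is an obvious necessary condition. Transposition is a positive involution, so the p-DPI forces invariance under \emph{time reversal} $E\mapsto\overline E=(\rho^\top,\sigma^\top)$. Galke, van Luijk and Wilming \cite{GLW} noticed that all quantum R\'enyi divergences then known have this invariance. It prevents them from deciding interconvertibility by channels, and this led those authors to replace channels by positive maps. Later, van Luijk and Wilming \cite{vLW} remarked that the p-DPI had turned out to be true whenever the question had been settled. Roy \cite{roy} has now classified the quantum R\'enyi divergences. All of them are monotone under $2$-positive trace-preserving maps, but at every order some of them detect time reversal and therefore violate the p-DPI.

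Which divergences, then, satisfy it? Positive maps form a much larger class than the decomposable maps, which are the sums of completely positive maps and their compositions with transposition. One would therefore expect obstructions other than time reversal. Our main result is that there are none.

\begin{introtheorem}\label{thm:A}
Let $\DD$ be a quantum R\'enyi divergence of order $\alpha\in(0,\infty)$. If $\alpha\neq1$, assume the direct-sum rule \eqref{eq:sumrule}. Then $\DD$ satisfies the p-DPI if and only if $\DD(\overline E)=\DD(E)$ for all dichotomies $E$.
\end{introtheorem}

For $\alpha\ne1$ we also describe these divergences (Theorem~\ref{thm:series}). Up to limits they form two series. The first contains the $\alpha$-$z$ divergences in their whole data-processing range. The second arises by pairing a matrix mean with its mirror image.

Without the direct-sum rule, invariance under a global time reversal is not enough (Remark~\ref{rem:global}). The right condition allows the reversal to depend on a classical label. With it, no assumption on the classical values is needed.

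\begin{introtheorem}\label{thm:B}
For an additive divergence $\DD$ the following are equivalent:
\begin{enumerate}[(a)]
\item $\DD$ satisfies the p-DPI.
\item $\DD$ is monotone under decomposable trace-preserving maps.
\item $\DD(F\oplus H)=\DD(F\oplus\overline H)$ for every dichotomy of the form $F\oplus H$, where the summand $F$ may be absent.
\end{enumerate}
\end{introtheorem}

We deduce this from an operational statement. Call a replacement
\begin{equation}\label{eq:move}
F\oplus(G\ox H)\ \longmapsto\ F\oplus(G\ox\overline H)
\end{equation}
a \emph{local time reversal}. Here $F,G,H$ are pairs of positive definite matrices and $F$ may be absent. In words, given a classical label, one reverses a subsystem that is uncorrelated with the rest under both hypotheses.

\begin{introtheorem}\label{thm:C}
Let $E$ be a dichotomy, $T$ a positive trace-preserving map and $0<R<1$. For all sufficiently large $n$, a finite sequence of quantum channels and local time reversals takes $E^{\ox n}$ exactly to $T(E)^{\ox\lfloor Rn\rfloor}$.
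\end{introtheorem}

The sequence depends on $E$, and our proof of its existence is not constructive.

\paragraph{Method:} By Roy's theorem, every $Q$ obeying \eqref{eq:sumrule} is a limit of traces built from two matrix means. Invariance of $Q$ under time reversal is an identity between traces only, and the approximating means need not share it. We show that $Q$ nevertheless determines the matrix under the trace, up to taking the adjoint. The two alternatives produce the two series. The means obtained in this way are limits for which no analytic formula is available, so we derive the required interpolation inequality directly from their axioms.

Two substantial results are quoted. Roy's classification, a recent preprint, enters Theorems~\ref{thm:A}--\ref{thm:C} through Theorem~\ref{thm:roy}. Fritz's comparison theorem \cite{fritz} enters Theorems~\ref{thm:B} and~\ref{thm:C} through Theorem~\ref{thm:fritz}. We do not address the sufficiency conjecture of \cite{GLW}.

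\paragraph{Structure of the paper:} Section~\ref{sec:means} concerns matrix means and their behavior under positive maps. Section~\ref{sec:renyi} turns to dichotomies and proves Theorem~\ref{thm:A}. Section~\ref{sec:simulation} proves Theorems~\ref{thm:B} and~\ref{thm:C}. Appendix~\ref{sec:example} shows that the second series is not contained in the first.

\section{Structure of matrix means}\label{sec:means}

We use an axiomatic notion of geometric mean in the spirit of Bunth and Vrana \cite{BV}.

\begin{definition}
Let $w=(w_0,\dots,w_k)$ be a probability vector. A \textbf{mean} with weight $w$ assigns to each tuple $\bA=(A_0,\dots,A_k)$ of positive definite matrices of a common size a positive definite matrix $M(\bA)$ of that size, such that:
\begin{enumerate}[(M1)]
\item If $K$ is a rectangular matrix with $KA_iK^*\le B_i$ for all $i$, then $KM(\bA)K^*\le M(\bB)$.
\item $M(\bA\ox\bB)=M(\bA)\ox M(\bB)$.
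\item $M(a_0,\dots,a_k)=\prod_ia_i^{w_i}$ for positive numbers $a_i$.
\end{enumerate}
Its \textbf{mirror image} is the mean $M^\tau(\bA)=M(\bA^\top)^\top$. We call $M$ \textbf{symmetric} if $M^\tau=M$.
\end{definition}

We collect some elementary consequences. By (M1), a mean is monotone, and $M(K\bA K^*)=KM(\bA)K^*$ for invertible $K$. Taking for $K$ the unitary $\1\oplus-\1$, and then the inclusions of and projections onto the summands, gives $M(\bA\oplus\bB)=M(\bA)\oplus M(\bB)$. In particular $M(A,\dots,A)=A$. Taking $K=(\sqrt t\,\1,\sqrt{1-t}\,\1)$ shows that $M$ is jointly concave. By (M2) and (M3), it is homogeneous of degree $w_i$ in $A_i$.

Concave functions that are locally uniformly bounded are locally uniformly Lipschitz. Hence every sequence of means has a subsequence that converges pointwise, in all dimensions, to a mean. If $M,N$ are means with weights $v,w$, their pointwise geometric mean
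\begin{equation}\label{eq:sharp}
M\#N=M(M^{-1}N)^{1/2}=(NM^{-1})^{1/2}M
\end{equation}
is a mean with weight $(v+w)/2$. It satisfies $M\#N=N\#M$ and $(M\#N)^\tau=M^\tau\#N^\tau$; see \cite[Ch.~4]{bhatia} for the properties of $\#$. Finally,
\begin{equation}\label{eq:invert}
KAK^*\le B\iff K^*B^{-1}K\le A^{-1},
\end{equation}
so $M(A_0^{-1},\dots,A_k^{-1})^{-1}$ is a mean as well.

\begin{example}[Circle means]\label{ex:circle}
Divide the unit circle into finitely many arcs, label each by an index $i$, and let $A(\theta)=A_i$ on the arcs labelled $i$. The Wiener--Masani theorem \cite{WM} gives a factorization $A=FF^*$ with $F$ and $F^{-1}$ bounded and holomorphic in the disk. It is unique up to a constant unitary. Then $M(\bA)=F(0)F(0)^*$ is a mean: (M1) is the maximum principle for $F_{\bB}^{-1}KF_{\bA}$, (M2) follows from uniqueness, and $w_i$ is the fraction of the circle labelled $i$. Reflecting the circle gives $M^\tau$.
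\end{example}

The main result of this section is a Riesz--Thorin inequality. The mean appears on the left of the matrix and its mirror image on the right. We write $\|\cdot\|_p$ for the Schatten norms, with $1/0=\infty$, and $T^*$ for the Hilbert--Schmidt adjoint.

\begin{theorem}\label{thm:RT}
Let $M$ be a mean with weight $w$, let $p=1/w_0$, and let $T$ be a positive map with $T(\1)>0$. For $A_1,\dots,A_k>0$ put $\bA=(\1,A_1,\dots,A_k)$ and $\bB=(\1,T(A_1),\dots,T(A_k))$. Then for every matrix $X$,
\begin{equation}\label{eq:RT}
\big\|M(\bB)^{-\frac12}\,T(X)\,M^\tau(\bB)^{-\frac12}\big\|_p\le\|T^*(\1)\|_\infty^{w_0}\,\big\|M(\bA)^{-\frac12}\,X\,M^\tau(\bA)^{-\frac12}\big\|_p .
\end{equation}
\end{theorem}

For $M(\bA)=A_1^{1-w_0}$ this is the inequality used in \cite{beigi,MHR}, where it comes from complex interpolation. We use the tensor power trick instead. Axiom (M1) only interpolates Hilbert space norms, but on symmetric tensor powers Schatten norms can be replaced by Hilbert space norms at polynomial cost.

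View the $d\times d$ matrices as the Hilbert space $\CC^d\ox\CC^d$, so that $A\ox B^\top$ acts as $X\mapsto AXB$. Let $\mathcal S_n$ be its $n$-th symmetric power and let $[A,B]$ be the restriction of $(A\ox B^\top)^{\ox n}$ to $\mathcal S_n$. With the Haar measure on $U(d)$, define
\[
\Gamma=\int|U^{\ox n}\rangle\langle U^{\ox n}|\,dU\qquad\text{on }\mathcal S_n .
\]
Primes will denote the same objects for a second dimension $d'$.

\begin{lemma}\label{lem:Gamma}
The operator $\Gamma$ is positive definite and commutes with every $[A,B]$. Moreover:
\begin{enumerate}[(1)]
\item If a linear map $\Psi$ from $d\times d$ to $d'\times d'$ matrices is contractive for the operator norm, then $\Psi^{\ox n}\,\Gamma\,(\Psi^{\ox n})^*\le(\dim\mathcal S_n')\,\Gamma'$.
\item For $1\le p\le\infty$ we have $\lim_{n}\ip{X^{\ox n}}{\Gamma^{2/p-1}X^{\ox n}}^{1/2n}=\|X\|_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
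We use standard facts on Schur--Weyl duality \cite{GW}. The space $\mathcal S_n$ is the multiplicity-free sum of the irreducible representations $V_\lambda\ox V_\lambda$ of $GL_d\times GL_d$, where $\lambda$ runs over the partitions of $n$ with at most $d$ parts. Let $m_\lambda=\dim V_\lambda$, let $s_\lambda$ be the character of $V_\lambda$, and let $f_\lambda$ be the dimension of the corresponding representation of the symmetric group. The $\lambda$-component of $X^{\ox n}$ has squared norm $f_\lambda s_\lambda(XX^*)$.

Since $\Gamma$ commutes with $U(d)\times U(d)$, it is a scalar on each summand. Its trace there is $f_\lambda m_\lambda$, so the scalar is $f_\lambda/m_\lambda$. This proves the first assertion and gives
\begin{equation}\label{eq:schur}
\ip{X^{\ox n}}{\Gamma^sX^{\ox n}}=\sum_\lambda f_\lambda^{s+1}m_\lambda^{-s}\,s_\lambda(XX^*),\qquad s\in\RR .
\end{equation}

(1) Let $Y$ be a $d'\times d'$ contraction. For $s=-1$ the sum \eqref{eq:schur} for $Y$ is at most $\sum_\lambda(m_\lambda')^2=\dim\mathcal S'_n$. Hence $|Y^{\ox n}\rangle\langle Y^{\ox n}|\le(\dim\mathcal S'_n)\Gamma'$. Put $Y=\Psi(U)$ and integrate.

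(2) Let $x_1\ge\dots\ge x_d$ be the singular values of $X$ and $x^\lambda=\prod_jx_j^{\lambda_j}$. Then $x^{2\lambda}\le s_\lambda(XX^*)\le m_\lambda x^{2\lambda}$. Both $m_\lambda$ and the number of partitions are polynomially bounded in $n$, and $f_\lambda$ equals the multinomial coefficient $\binom n\lambda$ up to a polynomial factor. So for $s=2/p-1$ the sum \eqref{eq:schur} equals
$\max_\lambda\big[\binom n\lambda^{1/p}x^\lambda\big]^2$
up to a polynomial factor. For $p=\infty$ this maximum is $x_1^{2n}$. For $p<\infty$, the number $\max_\lambda\binom n\lambda x^{p\lambda}$ is the largest of the polynomially many terms in the expansion of $(\sum_jx_j^p)^n$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:RT}]
Let $K=T^{\ox n}:\mathcal S_n\to\mathcal S_n'$ and $B_i=T(A_i)$. Put $c=\|T^*(\1)\|_\infty$ and $C_n=\max(\dim\mathcal S_n,\dim\mathcal S'_n)$. A positive map attains its operator norm at the identity (Russo--Dye \cite[Ch.~2]{bhatia}). Hence Lemma~\ref{lem:Gamma}(1) applies to the unital positive maps $X\mapsto B_i^{-1/2}T(A_i^{1/2}XA_i^{1/2})B_i^{-1/2}$ and gives
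\[
K\,\Gamma[A_i,A_i]\,K^*\le C_n\,\Gamma'[B_i,B_i],\qquad i=1,\dots,k.
\]
It also applies to $T^*/c$ and gives $K^*\Gamma'K\le c^{2n}C_n\Gamma$. By \eqref{eq:invert} this means
\[
K\,\Gamma^{-1}K^*\le c^{2n}C_n\,(\Gamma')^{-1}.
\]

By (M2), the mean of the matrices $(A_i\ox A_i^\top)^{\ox n}$, with $A_0=\1$, is $(M(\bA)\ox M^\tau(\bA)^\top)^{\ox n}$. Each eigenspace of $\Gamma$ reduces these matrices. Compatibility with direct sums and homogeneity therefore give
\[
M\big(\Gamma^{-1},\Gamma[A_1,A_1],\dots,\Gamma[A_k,A_k]\big)=\Gamma^{1-2w_0}\,[M(\bA),M^\tau(\bA)]=:W .
\]
Define $W'$ likewise from $\bB$. Now (M1) yields $KWK^*\le c^{2nw_0}C_nW'$, that is,
\[
K^*(W')^{-1}K\le c^{2nw_0}C_n\,W^{-1}.
\]
Evaluate both sides in the vector $X^{\ox n}$, take $2n$-th roots, and apply Lemma~\ref{lem:Gamma}(2). Since $C_n$ grows polynomially, we obtain \eqref{eq:RT}.
\end{proof}

This already proves the analogue of Theorem~\ref{thm:A} for means. It determines when Ando's inequality for the geometric mean \cite{ando} extends to a mean of several variables.

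\begin{corollary}
A mean satisfies $T(M(\bA))\le M(T(\bA))$ for all $\bA$ and all positive maps $T$ with $T(\1)>0$ if and only if it is symmetric.
\end{corollary}

\begin{proof}
For necessity, apply the inequality with $T$ the transposition to $\bA$ and to $\bA^\top$. For sufficiency, add a dummy variable of weight $w_0=0$ and take $X=M(\bA)$ in \eqref{eq:RT}.
\end{proof}

\section{Dichotomies: R\'enyi divergences and time reversal}\label{sec:renyi}

Following \cite{roy}, we call $Q=e^{(\alpha-1)\DD}$ a \emph{moment of order $\alpha\neq1$} if $\DD$ is a quantum R\'enyi divergence obeying \eqref{eq:sumrule}. In terms of $Q$, the p-DPI reads $Q(T(E))\ge Q(E)$ for $\alpha<1$ and $Q(T(E))\le Q(E)$ for $\alpha>1$. From now on means have three variables, and $M_E=M(\1,\rho,\sigma)$.

\begin{definition}
Let $M,N$ be means with weights $v,w$, and let $z>0$. A \textbf{two-mean function of order $\alpha$} is a function
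\begin{equation}\label{eq:twomean}
Q(E)=\begin{cases}\big\|M_E^{1/2}N_E^{1/2}\big\|_{2z}^{2z},&\alpha<1,\\[3pt]
\big\|M_E^{-1/2}\,\rho\,N_E^{-1/2}\big\|_{2z}^{2z},&\alpha>1,\end{cases}
\end{equation}
that equals $\rho^\alpha\sigma^{1-\alpha}$ on positive numbers. It belongs to \textbf{series I} if $M$ and $N$ can be chosen symmetric, and to \textbf{series II} if one can choose $N=M^\tau$.
\end{definition}

The normalization says that $z(v_2+w_2)=|\alpha-1|$ and
\begin{equation}\label{eq:weights}
(1-v_0)+(1-w_0)=\frac1z\quad(\alpha<1),\qquad v_0+w_0=\frac1z\quad(\alpha>1).
\end{equation}
In particular $z\ge\frac12$. The $\alpha$-$z$ divergences are obtained from $N_E=\sigma^{|\alpha-1|/z}$ together with $M_E=\rho^{\alpha/z}$ for $\alpha<1$ or $M_E=\rho^{2-\alpha/z}$ for $\alpha>1$. These come from symmetric means when the exponents lie in $[0,1]$, which is exactly the data-processing range found by Zhang \cite{zhang}.

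We need the following part of Roy's classification, rewritten in our notation.

\begin{theorem}[{Roy \cite[Theorems A, B and 2.4]{roy}}]\label{thm:roy}\leavevmode
\begin{enumerate}[(1)]
\item Every moment of order $\alpha\neq1$ is the pointwise limit, on all pairs in all dimensions, of a sequence of two-mean functions of order $\alpha$.
\item Let $\DD$ be a quantum R\'enyi divergence of order one and let $\alpha_m\uparrow1$. There are moments $Q_m$ of order $\alpha_m$ with $(\alpha_m-1)^{-1}\log Q_m\to\DD$ pointwise.
\end{enumerate}
\end{theorem}

The approximants in (1) are Roy's two-circle construction, in which both means are as in Example~\ref{ex:circle}. We use only that they satisfy (M1)--(M3). The case $\alpha\ne1$ of Theorem~\ref{thm:A} is contained in the next statement.

\begin{theorem}\label{thm:series}
For a moment $Q$ of order $\alpha\ne1$ the following are equivalent:
\begin{enumerate}[(a)]
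\item $Q$ satisfies the p-DPI.
\item $Q(\overline E)=Q(E)$ for all $E$.
\item $Q$ belongs to series I or series II, or is a pointwise limit of functions of order $\alpha$ in series I.
\end{enumerate}
\end{theorem}

The implication (a)$\Rightarrow$(b) is clear. We prove (c)$\Rightarrow$(a) in Section~\ref{sec:dpi} and (b)$\Rightarrow$(c) in Section~\ref{sec:rigidity}.

\subsection{Data processing for the two series}\label{sec:dpi}

The p-DPI passes to pointwise limits, so (c)$\Rightarrow$(a) follows from:

\begin{proposition}\label{prop:dpi}
Every function in series I or series II satisfies the p-DPI.
\end{proposition}

For series I we follow the variational method of \cite{zhang,kato,HJ}. For invertible matrices $R,S$ and $q,r\in[1,\infty]$ with $1/q+1/r=1/z$,
\begin{equation}\label{eq:holder}
\|RS\|_{2z}^2=\min_{Y>0}\ \|RYR^*\|_q\,\|S^*Y^{-1}S\|_r .
\end{equation}
Here ``$\le$'' is H\"older's inequality for $RY^{1/2}\cdot Y^{-1/2}S$, and equality holds when $RYR^*=(RSS^*R^*)^{z/q}$. We also use the Kadison--Choi inequality \cite[Ch.~2]{bhatia}: for a positive map $T$ with $T(\1)>0$, Hermitian $H$ and $Y>0$,
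\begin{equation}\label{eq:choi}
T(H)\,T(Y)^{-1}\,T(H)\le T(HY^{-1}H).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:dpi}]
Let $T$ be positive and trace-preserving, and put $F=T(E)$. For a mean $M$ with weight $v$, Theorem~\ref{thm:RT} and its dual read
\begin{align}
\big\|M_F^{-1/2}\,T(X)\,(M^\tau_F)^{-1/2}\big\|_{1/v_0}&\le\big\|M_E^{-1/2}X(M_E^\tau)^{-1/2}\big\|_{1/v_0},\label{eq:primal}\\
\big\|M_E^{1/2}\,T^*(Y)\,(M^\tau_E)^{1/2}\big\|_{1/(1-v_0)}&\le\big\|M_F^{1/2}\,Y\,(M_F^\tau)^{1/2}\big\|_{1/(1-v_0)}.\label{eq:dual}
\end{align}

\emph{Series II.} Here $v=w$. For $\alpha>1$ we have $1/v_0=2z$ by \eqref{eq:weights}, and we take $X=\rho$ in \eqref{eq:primal}. For $\alpha<1$ we have $1/(1-v_0)=2z$, and we take $Y=\1$ in \eqref{eq:dual}.

\emph{Series I, $\alpha>1$.} Put $q=1/v_0$ and $r=1/w_0$. Let $Y$ be optimal in \eqref{eq:holder} for $R=M_E^{-1/2}$ and $S=\rho N_E^{-1/2}$, and use $T(Y)$ as a trial matrix for $F$. By \eqref{eq:choi} and then \eqref{eq:primal} for both means,
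\[
Q(F)^{1/z}\le\big\|M_F^{-1/2}T(Y)M_F^{-1/2}\big\|_q\,\big\|N_F^{-1/2}T(\rho Y^{-1}\rho)N_F^{-1/2}\big\|_r\le Q(E)^{1/z}.
\]

\emph{Series I, $\alpha<1$.} Put $q=1/(1-v_0)$ and $r=1/(1-w_0)$. Let $Y$ be optimal for $R=M_F^{1/2}$ and $S=N_F^{1/2}$, and use $T^*(Y)$ as a trial matrix for $E$. Since $T^*$ is unital, \eqref{eq:choi} gives $T^*(Y)^{-1}\le T^*(Y^{-1})$. With \eqref{eq:dual} we obtain
\[
Q(E)^{1/z}\le\big\|M_E^{1/2}T^*(Y)M_E^{1/2}\big\|_q\,\big\|N_E^{1/2}T^*(Y^{-1})N_E^{1/2}\big\|_r\le Q(F)^{1/z}.\qedhere
\]
\end{proof}

\subsection{Rigidity: Recovering the matrix from its trace}\label{sec:rigidity}

We first bring both cases of \eqref{eq:twomean} to the form
\begin{equation}\label{eq:J}
J(\bX)=\tr\,(M_\bX N_\bX)^z,\qquad\kappa:=z(2-v_0-w_0)>0,
\end{equation}
where $\bX=(X_1,X_2)$ runs over all pairs of positive definite matrices and $M_\bX=M(\1,X_1,X_2)$. The number $\kappa$ is the degree of homogeneity of $J$. For $\alpha<1$ we take $\bX=E$, and $\kappa=1$. For $\alpha>1$ we take $\bX=(\rho,\rho^{1/2}\sigma^{-1}\rho^{1/2})$ and replace each mean by
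\[
M^\circ(A_0,A_1,A_2)=M(A_1^{-1},A_0^{-1},A_2^{-1})^{-1}.
\]
Then $M^\circ_\bX=\rho^{1/2}M_E^{-1}\rho^{1/2}$, so $Q(E)$ has the form \eqref{eq:J} with $\kappa=\alpha$. The map $E\mapsto\bX$ is a bijection commuting with transposition, and $M\mapsto M^\circ$ is an involution commuting with $\tau$. Time-reversal invariance and the two series can thus be read off from $J$.

The idea is to perturb the identity matrix on many copies. Derivatives on tensor powers are also central in \cite{roy}. For fixed $\bX$ and $n$, and $A>0$, put
\begin{equation}\label{eq:j}
j(A)=\log J\big(A^{-1/2}\,\bX^{\ox n}A^{-1/2}\big).
\end{equation}
This function depends only on $J$ and not on how $J$ is represented.

\begin{lemma}\label{lem:finite}
Suppose that $(M,N,z)$ and $(M',N',z')$ define the same function \eqref{eq:J}. Then either $(M'_\bX N'_\bX)^{z'}=(M_\bX N_\bX)^z$ for all $\bX$, or $(M'_\bX N'_\bX)^{z'}=(N_\bX M_\bX)^z$ for all $\bX$.
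\end{lemma}

\begin{proof}
Fix $\bX$. Put $P=(M_\bX N_\bX)^z/J(\bX)$ and define $P'$ likewise. These matrices have trace one but need not be Hermitian. By congruence covariance,
\[
j(A)=\log\tr\big(A^{-1}M(A,\bX^{\ox n})\,A^{-1}N(A,\bX^{\ox n})\big)^z .
\]
Let $A=\1+\eps H$ with $H$ Hermitian, $\|H\|_\infty\le1$ and $\eps>0$ small. By monotonicity and homogeneity, $M(A,\bX^{\ox n})$ lies between $(1-\eps)^{v_0}M_\bX^{\ox n}$ and $(1+\eps)^{v_0}M_\bX^{\ox n}$, and similarly for $N$. The trace is monotone in both means. Replacing them by $M_\bX^{\ox n}$ and $N_\bX^{\ox n}$ therefore changes $j(A)$ by at most $z(v_0+w_0)\eps+O(\eps^2)$. Differentiating the two remaining factors $A^{-1}$ gives
\[
\Big|j(\1+\eps H)-j(\1)+\eps z\tr H\big(P^{\ox n}+P^{*\ox n}\big)\Big|\le(2z-\kappa)\eps+O(\eps^2).
\]
The same holds for the primed data, with the same $j$ and $\kappa$. Subtract, divide by $\eps$, let $\eps\to0$, and take the supremum over $H$. For every $n$ we get
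\begin{equation}\label{eq:tracenorm}
\big\|z(P^{\ox n}+P^{*\ox n})-z'(P'^{\ox n}+P'^{*\ox n})\big\|_1\le2(z+z'-\kappa).
\end{equation}

Let $B$ be Hermitian, and write $\tr BP=x+iy$ and $\tr BP'=x'+iy'$. We test \eqref{eq:tracenorm} against the unitary $(e^{itB/n})^{\ox n}$. Since $(\tr Pe^{itB/n})^n\to e^{it\tr BP}$, the limit $n\to\infty$ gives
\[
\big|z\,e^{itx}\cosh(ty)-z'e^{itx'}\cosh(ty')\big|\le z+z'-\kappa\qquad\text{for all }t\in\RR .
\]
If $x\neq x'$, the left side is at least $z+z'$ at $t=\pi/(x-x')$, which is impossible since $\kappa>0$. So $x=x'$, and boundedness in $t$ forces $y'=\pm y$. Thus every Hermitian $B$ satisfies $\tr B(P'-P)=0$ or $\tr B(P'-P^*)=0$. A real vector space is not the union of two proper subspaces, so $P'=P$ or $P'=P^*$.

Finally, if the first alternative failed at one pair and the second at another, both would fail at the direct sum of the two pairs.
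\end{proof}

Next consider a sequence $(M_m,N_m,z_m)$ with fixed $\kappa$ and $z_m\to\infty$. If $e^{-r}A\le X_i\le e^rA$ for $i=1,2$, a mean with weight $v$ satisfies
\begin{equation}\label{eq:near}
e^{-r(1-v_0)}A\le M(A,\bX)\le e^{r(1-v_0)}A .
\end{equation}
By \eqref{eq:J}, the concave functions $z_m(M_m+N_m-2A)$ are therefore locally uniformly bounded. Along a subsequence the limit
\begin{equation}\label{eq:L}
L(A,\bX)=\lim_mz_m\big(M_m(A,\bX)+N_m(A,\bX)-2A\big)
\end{equation}
exists. It is concave and congruence covariant, and $-\kappa rA\le L(A,\bX)\le\kappa rA$. At $A=\1$ both means are $\1+O(1/z_m)$, so $(M_{m,\bX}N_{m,\bX})^{z_m}\to e^{L(\1,\bX)}$. Hence $e^{L(\1,\bX)}$ is multiplicative under tensor products, and the functions \eqref{eq:J} converge to
\begin{equation}\label{eq:Jlog}
J(\bX)=\tr e^{L(\1,\bX)} .
\end{equation}

\begin{lemma}\label{lem:infinite}
If two limits $L,L'$ of the form \eqref{eq:L} define the same function \eqref{eq:Jlog}, then $L(\1,\bX)=L'(\1,\bX)$ for all $\bX$.
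\end{lemma}

\begin{proof}
Fix $\bX$, let $P$ be the density matrix $e^{L(\1,\bX)}/J(\bX)$, and define $P'$ likewise. Below, $C$ denotes constants independent of $n$. Let $\Pi$ be a projection on the $n$-fold tensor product and $\eta=(\tr\Pi P^{\ox n})^{1/2}$. We claim that for both signs, as $\eps\downarrow0$ with $n$ fixed,
\begin{equation}\label{eq:claim}
\pm\big(j(\1\pm\eps\Pi)-j(\1)\big)\ge-Cn\eta\,\eps-O(\eps^2).
\end{equation}

Let $\psi$ be a purification of $P^{\ox n}$. For Hermitian $H$ on the doubled space put
\[
\varphi(H)=\ip\psi{L(\1+H,\bX^{\ox n}\ox\1)\,\psi}.
\]
This function is concave and bounded by $Cn$ for $\|H\|_\infty\le\frac12$. It is therefore $Cn$-Lipschitz for $\|H\|_\infty\le\frac14$. The operator
\[
\tilde\Pi=(\1-|\psi\rangle\langle\psi|)(\Pi\ox\1)(\1-|\psi\rangle\langle\psi|)
\]
is positive, annihilates $\psi$, and is within distance $2\eta$ of $\Pi\ox\1$. Adding a multiple of $\tilde\Pi$ does not change the expectation of the term $-2A$ in \eqref{eq:L}. Monotonicity of the means thus gives $\pm(\varphi(\pm\eps\tilde\Pi)-\varphi(0))\ge0$, and hence
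\[
\pm\big(\varphi(\pm\eps\,\Pi\ox\1)-\varphi(0)\big)\ge-Cn\eta\,\eps .
\]
Now $j(A)=\log\tr\exp\big(A^{-1/2}L(A,\bX^{\ox n})A^{-1/2}\big)$, and $L$ is locally Lipschitz. Since $L(A\ox\1,\bX^{\ox n}\ox\1)=L(A,\bX^{\ox n})\ox\1$, expanding $\log\tr\exp$ to first order gives
\[
j(\1+H)-j(\1)=\varphi(H\ox\1)-\varphi(0)-\tr\big[P^{\ox n}H\,L(\1,\bX^{\ox n})\big]+O(\|H\|_\infty^2).
\]
For $H=\pm\eps\Pi$, the trace term has modulus at most $Cn\eta\eps$ by the Cauchy--Schwarz inequality. This proves \eqref{eq:claim}. The same estimate holds with $P'$ in place of $P$.

Suppose $P\ne P'$. Measuring on each copy an observable that distinguishes them, we obtain projections $\Pi$ for which $\tr\Pi P^{\ox n}$ and $\tr(\1-\Pi)P'^{\ox n}$ both decay exponentially. Fix $n$ so large that $Cn\eta<\kappa/3$ in both cases. By \eqref{eq:claim} for $P$,
\[
j(\1+\eps\Pi)-j(\1)\ge-\kappa\eps/3-O(\eps^2).
\]
On the other hand, $\1+\eps\Pi=(1+\eps)\big(\1-\frac\eps{1+\eps}(\1-\Pi)\big)$ and $j(cA)=j(A)-\kappa\log c$. So \eqref{eq:claim} for $P'$ and $\1-\Pi$ gives
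\[
j(\1+\eps\Pi)-j(\1)\le-2\kappa\eps/3+O(\eps^2).
\]
This is a contradiction. Hence $P=P'$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}, (b)$\Rightarrow$(c)]
By Theorem~\ref{thm:roy}, the function $J$ corresponding to $Q$ is a limit of functions \eqref{eq:J} with data $(M_m,N_m,z_m)$. The mirrored data $(M_m^\tau,N_m^\tau,z_m)$ have the limit $J(\bX^\top)$, which equals $J(\bX)$ by (b).

Suppose first that $(z_m)$ has a bounded subsequence. By compactness, $J$ itself has the form \eqref{eq:J} for some $(M,N,z)$, and $(M^\tau,N^\tau,z)$ defines the same function. We use the following consequence of \eqref{eq:sharp}, for positive definite matrices:
\begin{equation}\label{eq:parallel}
AB=A'B'\quad\Longrightarrow\quad(A\#A')(B\#B')=A(A^{-1}A')^{1/2}(B'B^{-1})^{1/2}B=AB .
\end{equation}
Indeed, the hypothesis says that $A^{-1}A'$ is the inverse of $B'B^{-1}$. By Lemma~\ref{lem:finite} there are two cases.
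\begin{itemize}
\item $M^\tau_\bX N^\tau_\bX=M_\bX N_\bX$ for all $\bX$. By \eqref{eq:parallel} we may replace $M,N$ by the symmetric means $M\#M^\tau$ and $N\#N^\tau$. So $Q$ belongs to series I.
\item $M^\tau_\bX N^\tau_\bX=N_\bX M_\bX$ for all $\bX$. Taking adjoints gives $N^\tau_\bX M^\tau_\bX=M_\bX N_\bX$. By \eqref{eq:parallel} we may replace $M,N$ by $M\#N^\tau$ and $N\#M^\tau$, which are mirror images of each other. So $Q$ belongs to series II.
\end{itemize}

Now suppose $z_m\to\infty$. Pass to a subsequence along which the limit $L$ in \eqref{eq:L} exists, and let $L'$ be the limit for the mirrored data. By Lemma~\ref{lem:infinite}, $L=L'$ at $A=\1$. There we also have $M_m\#M_m^\tau=\frac12(M_m+M_m^\tau)+O(z_m^{-2})$, and likewise for $N_m$. So the series I functions with data $(M_m\#M_m^\tau,N_m\#N_m^\tau,z_m)$ converge to $\tr e^{(L+L')/2}=J$.

All these replacements preserve the sum $v+w$ of the weights, and hence the order $\alpha$.
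\end{proof}

\subsection{The case of order one}

At order one a stronger statement holds. It completes the proof of Theorem~\ref{thm:A}.

\begin{theorem}\label{thm:one}
For every quantum R\'enyi divergence $\DD$ of order one, the function $E\mapsto\DD(E)+\DD(\overline E)$ satisfies the p-DPI.
\end{theorem}

\begin{proof}
Let $Q$ be a two-mean function of order $1-\beta<1$ with data $(M,N,z)$. Let $\tilde Q$ be the series I function with data $(M\#M^\tau,N\#N^\tau,z)$. We claim that for a fixed dichotomy $E$, uniformly in the data,
\begin{equation}\label{eq:linear}
\log\tilde Q(E)=\tfrac12\log Q(E)+\tfrac12\log Q(\overline E)+O(\beta^2).
\end{equation}

Put $s=1/z\in(0,2]$. By \eqref{eq:weights}, $1-v_0=\theta s$ and $1-w_0=(1-\theta)s$ for some $\theta\in[0,1]$. Moreover $v_2,w_2\le\beta s$. Choose $r$ with $e^{-r}\rho\le\sigma\le e^r\rho$. Comparing $M_E$ with $M(\1,\rho,\rho)=\rho^{\theta s}$, and similarly for $N$, we can write
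\[
M_E=\rho^{\theta s/2}e^{sH_1}\rho^{\theta s/2},\qquad N_E=\rho^{(1-\theta)s/2}e^{sH_2}\rho^{(1-\theta)s/2},\qquad\|H_i\|_\infty\le r\beta .
\]
Then
\[
\log Q(E)=\log\tr\exp\big(s^{-1}\log(M_EN_E)\big)=:g(s,\theta,H_1,H_2).
\]
Since $\log(M_EN_E)$ is real analytic in these variables and vanishes at $s=0$, the function $g$ is smooth up to and including $s=0$. It satisfies $g(s,\theta,0,0)=\log\tr\rho=0$. By compactness, $g$ is linear in $(H_1,H_2)$ up to a uniform error $O(\beta^2)$.

The mirrored means give matrices $H_i'$ with the same bound, and $\log Q(\overline E)=g(s,\theta,H_1',H_2')$. By congruence covariance of $\#$, the symmetrized means correspond to
\[
s^{-1}\log\big(e^{sH_i}\#e^{sH_i'}\big)=\tfrac12(H_i+H_i')+O(\beta^2),
\]
again uniformly in $s\in[0,2]$. This proves \eqref{eq:linear}.

Now fix $E$ and a positive trace-preserving map $T$. By Theorem~\ref{thm:roy} there are two-mean functions $Q_m$ of orders $1-\beta_m\uparrow1$ such that $-\beta_m^{-1}\log Q_m\to\DD$ on the four dichotomies $E$, $\overline E$, $T(E)$ and $\overline{T(E)}$. Proposition~\ref{prop:dpi} gives $\tilde Q_m(T(E))\ge\tilde Q_m(E)$. Take logarithms, divide by $-\beta_m$, and use \eqref{eq:linear}.
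\end{proof}

\section{Simulation of positive maps}\label{sec:simulation}

We use Fritz's comparison theorem \cite[Theorem~8.6]{fritz} in the form recalled in \cite{FFHT}. A \emph{derivation} at a semiring homomorphism $\phi:S\to\RR_+$ is an additive map $\Delta:S\to\RR$ with $\Delta(ab)=\Delta(a)\phi(b)+\phi(a)\Delta(b)$.

\begin{theorem}[Fritz]\label{thm:fritz}
Let $S$ be a commutative semiring in which sums and products of nonzero elements are nonzero, with a preorder $\succeq$ compatible with sums and products. Let $\|\cdot\|:S\to\RR_{>0}^2\cup\{0\}$ be a surjective homomorphism with trivial kernel. Assume that comparable elements have equal norm, and that any two elements of equal norm have a common lower bound.

Let $x$ be \emph{power universal}: $x\succeq1$, and whenever $a\succeq b$ there is $k$ with $x^kb\succeq a$. Let $\|y\|=\|x\|$, and suppose that $x$ strictly exceeds $y$ under
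\begin{enumerate}[(i)]
\item every monotone homomorphism with trivial kernel into $(\RR_+,+,\cdot)$ or $(\RR_+,\max,\cdot)$, with the usual or the opposite order, that does not factor through $\|\cdot\|$;
\item every monotone derivation $\Delta$ at a component of $\|\cdot\|$ with $\Delta(x)=1$.
\end{enumerate}
Then $x^n\succeq y^n$ for all sufficiently large $n$.
\end{theorem}

For pairs of strictly positive vectors $(p,q)$ ordered by stochastic maps, these functionals are listed in \cite{FFHT}. Up to exchanging $p$ and $q$, the homomorphisms in (i) are $\sum_jp_j^\alpha q_j^{1-\alpha}$ with $0<\alpha\ne1$, and the positive powers of $\max_jp_j/q_j$. On normalized pairs, the monotone derivations are the nonnegative multiples of the Kullback--Leibler divergence.

\begin{proof}[Proof of Theorem~\ref{thm:C}]
If $\rho=\sigma$, a constant channel suffices, so assume $\rho\neq\sigma$. Let $S$ be the semiring of unitary equivalence classes of pairs of positive definite matrices under $\oplus$ and $\ox$, with the empty pair as zero. Write $a\succeq b$ if $b$ is obtained from $a$ by finitely many channels and local time reversals. The form of \eqref{eq:move} makes this preorder compatible with $\oplus$ and $\ox$. Let $\|a\|$ be the pair of traces. Every $a$ dominates the one-dimensional pair $\|a\|$, so the assumptions on $\|\cdot\|$ hold.

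Fix $m$ with $m/(m+1)>R$, and put $x=E^{\ox(m+1)}$ and $y=T(E)^{\ox m}$. To see that $x$ is power universal, let $(\rho',\sigma')$ be any dichotomy. On many copies of $E$ there is a test with arbitrarily small errors $\eps_1,\eps_2$. The equations
\[
(1-\eps_1)\omega_1+\eps_1\omega_2=\rho',\qquad\eps_2\omega_1+(1-\eps_2)\omega_2=\sigma'
\]
are then solved by density matrices $\omega_1,\omega_2$, because $\rho'$ and $\sigma'$ are invertible. Measuring and preparing thus gives $x^k\succeq(\rho',\sigma')$ for some $k$. Hence $a\succeq b$ implies $x^kb\succeq x^k\|a\|\succeq a$ for some $k$. The argument also shows that every pair lies between two commuting pairs.

It follows that a functional of type (i) or (ii) remains nontrivial on commuting pairs, where it is given by the list above. Up to normalization and exchange of the two states, it therefore defines on dichotomies one of the following:
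\begin{itemize}
\item a quantum R\'enyi divergence of order $\alpha\ne1$ obeying the direct-sum rule;
\item a quantum R\'enyi divergence of order one;
\item an extension of $\log\max_jp_j/q_j$ that is monotone under channels.
\end{itemize}
In the last case it equals $\log\|\sigma^{-1/2}\rho\sigma^{-1/2}\|_\infty$, since this value is attained both by a measurement and by a classical preparation \cite[Ch.~4]{tomamichel}. That function plainly satisfies the p-DPI. In the first two cases the divergence is invariant under time reversal, because $a\succeq\overline a\succeq a$, and so it satisfies the p-DPI by Theorem~\ref{thm:A}.

Each of these divergences is strictly positive on $E$, since some measurement distinguishes $\rho$ from $\sigma$. Hence
\[
\DD(x)=(m+1)\,\DD(E)>m\,\DD(E)\ge m\,\DD(T(E))=\DD(y).
\]
Theorem~\ref{thm:fritz} gives $E^{\ox(m+1)l}\succeq T(E)^{\ox ml}$ for all large $l$. Take $l=\lfloor n/(m+1)\rfloor$ and discard the surplus copies.
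\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
The implication (a)$\Rightarrow$(b) is clear. For (b)$\Rightarrow$(c), pinching onto the two summands and transposing the second is a decomposable trace-preserving map that exchanges the two dichotomies.

Assume (c). We first show that $\DD$ is invariant under local time reversals. In \eqref{eq:move}, let $G_0$ be the dichotomy obtained by normalizing the two matrices of $G$. By (c),
\[
\DD\big((F\ox\overline{G_0})\oplus(G\ox H\ox\overline{G_0})\big)=\DD\big((F\ox\overline{G_0})\oplus(\overline G\ox\overline H\ox G_0)\big).
\]
Exchanging the outer tensor factors turns the last summand into $G\ox\overline H\ox\overline{G_0}$. By additivity we can cancel $\DD(\overline{G_0})$ from both sides, which gives the invariance.

Theorem~\ref{thm:C} now yields $n\,\DD(E)\ge\lfloor Rn\rfloor\,\DD(T(E))$ for every $R<1$ and all large $n$. Letting $n\to\infty$ and then $R\to1$ proves (a).
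\end{proof}

\begin{remark}\label{rem:global}
Condition (c) cannot be weakened to invariance under a global time reversal, and the direct-sum rule cannot be dropped from Theorem~\ref{thm:A}. For every $\alpha\ne1$ there are a moment $Q$ and a dichotomy $E$ with $Q(E)\ne Q(\overline E)$ \cite{roy}. The function
\[
\DD(F)=\frac{\log Q(F)+\log Q(\overline F)}{2(\alpha-1)}
\]
is a time-reversal invariant quantum R\'enyi divergence. By the strict inequality between arithmetic and geometric means, it takes different values on $\frac12E\oplus\frac12E$ and $\frac12E\oplus\frac12\overline E$. So it violates the p-DPI, in contrast with Theorem~\ref{thm:one}.
\end{remark}

\appendix

\section{An example in the second series}\label{sec:example}

Let $M$ be the circle mean with three equal arcs labelled $0,1,2$. By Proposition~\ref{prop:dpi},
\[
Q(E)=\tr\,(M_EM_E^\tau)^{3/4}
\]
is a moment of order $\frac12$ that satisfies the p-DPI. We show that it does not belong to series I.

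Take $E=(\1+\eps X,\1+\eps Z)$, where $X,Z$ are the two real Pauli matrices. From $A=FF^*$ one sees that $\ip\xi{M_E\xi}$ is the minimum of $\int\ip g{Ag}\frac{d\theta}{2\pi}$ over anti-analytic $g\in L^2$ with mean $\xi$. So $M_E$ is a Schur complement of a block Toeplitz operator. In terms of the Fourier coefficients of $A$,
\[
M_E=\hat A_0-\sum_{k\ge1}\hat A_k\hat A_k^*+O(\eps^3).
\]
Up to a phase, $\hat A_k=\eps\,\frac{\sin(\pi k/3)}{\pi k}\,(X+e^{-2\pi ik/3}Z)$. Hence $M_E=R+iS$ with real matrices
\[
R=\1+\tfrac\eps3(X+Z)+O(\eps^2),\qquad S=c\,\eps^2[X,Z]+O(\eps^3),
\]
where $c$ is a nonzero multiple of $1-2^{-2}+4^{-2}-5^{-2}+\dots>0$. Since $E$ is real, $M_E^\tau=R-iS$. The entrywise imaginary part of $M_EM_E^\tau$ is therefore
\[
-[R,S]=-\tfrac c3\,\eps^3\,[X+Z,[X,Z]]+O(\eps^4),
\]
which is nonzero for small $\eps\ne0$. Symmetric means are real on real pairs. If $Q$ belonged to series I, Lemma~\ref{lem:finite} would thus force $M_EM_E^\tau$ to be real, a contradiction.

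\begin{thebibliography}{99}\small

\bibitem{tomamichel} M.~Tomamichel, \emph{Quantum Information Processing with Finite Resources}, Springer (2016).

\bibitem{MHR} A.~M\"uller-Hermes and D.~Reeb, Monotonicity of the quantum relative entropy under positive maps, \emph{Ann. Henri Poincar\'e} \textbf{18} (2017).

\bibitem{beigi} S.~Beigi, Sandwiched R\'enyi divergence satisfies data processing inequality, \emph{J. Math. Phys.} \textbf{54} (2013).

\bibitem{jencova} A.~Jen\v cov\'a, R\'enyi relative entropies and noncommutative $L_p$-spaces II, \emph{Ann. Henri Poincar\'e} \textbf{22} (2021).

\bibitem{kato} S.~Kato, On $\alpha$-$z$-R\'enyi divergence in the von Neumann algebra setting, \emph{J. Math. Phys.} \textbf{65} (2024).

\bibitem{HJ} F.~Hiai and A.~Jen\v cov\'a, $\alpha$-$z$-R\'enyi divergences in von Neumann algebras: data processing inequality, reversibility, and monotonicity properties in $\alpha,z$, \emph{Commun. Math. Phys.} \textbf{405} (2024).

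\bibitem{GLW} N.~Galke, L.~van Luijk and H.~Wilming, Sufficiency of R\'enyi divergences, arXiv:2304.12989.

\bibitem{vLW} L.~van Luijk and H.~Wilming, Sufficiency and Petz recovery for positive maps, arXiv:2604.08380.

\bibitem{roy} P.~Roy, Characterization of additive quantum R\'enyi divergences, arXiv:2612.50025.

\bibitem{fritz} T.~Fritz, Abstract Vergleichsstellens\"atze for preordered semifields and semirings II, arXiv:2112.05949.

\bibitem{BV} G.~Bunth and P.~Vrana, Equivariant relative submajorization, \emph{IEEE Trans. Inf. Theory} \textbf{69} (2023).

\bibitem{bhatia} R.~Bhatia, \emph{Positive Definite Matrices}, Princeton University Press (2007).

\bibitem{WM} N.~Wiener and P.~Masani, The prediction theory of multivariate stochastic processes I, II, \emph{Acta Math.} \textbf{98} (1957) and \textbf{99} (1958).

\bibitem{GW} R.~Goodman and N.~R.~Wallach, \emph{Symmetry, Representations, and Invariants}, Springer (2009).

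\bibitem{ando} T.~Ando, Concavity of certain maps on positive definite matrices and applications to Hadamard products, \emph{Linear Algebra Appl.} \textbf{26} (1979).

\bibitem{zhang} H.~Zhang, From Wigner--Yanase--Dyson conjecture to Carlen--Frank--Lieb conjecture, \emph{Adv. Math.} \textbf{365} (2020).

\bibitem{FFHT} M.~U.~Farooq, T.~Fritz, E.~Haapasalo and M.~Tomamichel, Matrix majorization in large samples, \emph{IEEE Trans. Inf. Theory} \textbf{70} (2024).

\end{thebibliography}
\end{document}
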